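# THE PRICE OF NEURON RESOLUTION IN ZEROTH-ORDER FINE-TUNING OF SPIKING LLMS: FROM DIMENSION-FREE CONVERGENCE TO THE MINIMAX ERROR FLOOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Converting a pretrained language model into a spiking network perturbs its loss, and forward-only fine-tuning must learn from the perturbed values. The existing convergence theorem for ZO-SGD on such models has an error floor that grows with the number of parameters. It also assumes a Polyak–Łojasiewicz (PL) inequality for the smoothed spiking loss and a variance bound that fails for quadratics. We strengthen this theorem and determine the optimal floor. Let $\delta$ bound the conversion error in the loss, and let $\kappa$ and $r$ be the PL condition number and effective Hessian rank of the unconverted model. Without either of the two assumptions above, ZO-SGD converges linearly to error $O(\kappa\sqrt r\,\delta)$, with no dependence on the number of parameters. We then show that the best error attainable by any method using $Q$ loss evaluations is

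$$\Theta\!\left(\delta+\frac{\kappa r\,\delta}{\sqrt{\log Q\,(r+\log Q)}}\right).$$

This holds when $\kappa$ exceeds an absolute constant and $Q$ lies between a polynomial threshold and an exponential in the dimension. A single spiking neuron realizes the lower bound. Consequently, forward-only learning needs about $\log_2(\kappa\sqrt r)$ more bits of neuron resolution than inference in the worst case, and that many suffice.

## 1 INTRODUCTION

Spiking large language models (LLMs) are commonly obtained from a pretrained artificial neural network (ANN) by replacing real activations with finite spike codes (Xing et al., 2025). Zeroth-order stochastic gradient descent (ZO-SGD) can adapt these discontinuous models using only loss values, at roughly the memory cost of inference (Nesterov & Spokoiny, 2017; Malladi et al., 2023). Anonymous (2026) observed that its gains shrink when the spike code is coarse. Their Theorem 3.1 bounds the error on the spiking objective $F_s$ after $K$ steps by

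$$(1-\eta\mu)^K\big(F_{s,\varepsilon}(\theta_0)-F^\star_{s,\varepsilon}\big)+\frac{L_\varepsilon\eta\sigma_\varepsilon^2}{2\mu}+L\varepsilon^2d+\text{conversion terms}. \tag{1}$$

Here $d$ is the number of parameters, $L$ is the smoothness constant of the ANN objective, and $F_{s,\varepsilon}$ is the Gaussian smoothing of $F_s$.

However, this bound does not determine what a coarse code costs. The term $L\varepsilon^2d$ is large for billions of parameters. The assumed variance bound $\sigma_\varepsilon^2$ does not exist even for a quadratic loss. Most importantly, the PL inequality is imposed on $F_{s,\varepsilon}$. This excludes by assumption the possibility that conversion hides the directions in which the ANN could improve.

We therefore place the structural assumptions on the ANN and require only that conversion changes the loss by at most $\delta$. ZO-SGD then amplifies the conversion error by at most a factor of order $\kappa\sqrt r$. We also show that additional evaluations reduce this factor only logarithmically, whatever method is used.

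Our contributions are the following:

- **A stronger convergence theorem.** Theorem 3.1 contains Equation 1 with $d$ replaced by the effective rank $r\le d$, and it dispenses with the variance assumption. When the ANN satisfies the PL inequality, both the rate and the floor are dimension-free.
- **The minimax floor.** Theorem 4.1 determines the optimal error up to absolute constants, including its dependence on the evaluation budget. For $r=d$, its lower bound is of order $\kappa\delta\sqrt{d/\log Q}$. The strongest earlier bound that we know is $\delta\min\{\sqrt{\kappa d/\log Q},\,d/\log Q\}$, obtained from strongly convex instances (Pasechnyuk-Vilensky et al., 2026).
- **The resolution needed for learning.** Corollary 4.1 shows that learning at a higher resolution than the deployed one is necessary in the worst case, and quantifies the required ratio.

## 2 PRELIMINARIES

### 2.1 Zeroth-Order Updates

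Let $\mathcal L_s(\theta;B)$ be the spiking model's loss at $\theta\in\mathbb R^d$ on a mini-batch $B$. With $n$ standard Gaussian directions, perturbation scale $\varepsilon>0$ and step size $\eta>0$, ZO-SGD iterates

$$G_t=\frac1n\sum_{j=1}^n\frac{\mathcal L_s(\theta_t+\varepsilon z_{t,j};B_t)-\mathcal L_s(\theta_t-\varepsilon z_{t,j};B_t)}{2\varepsilon}\,z_{t,j},\qquad \theta_{t+1}=\theta_t-\eta G_t. \tag{2}$$

### 2.2 Spike Coding and One-Neuron Models

**Multi-level spike coding.** A Generalized Integrate-and-Fire neuron (Xing et al., 2025) has $N$ nonzero levels of spacing $\delta$ and runs for $T_{\rm sp}$ steps. From the input $V_1=a\ge0$, it emits $q_\tau=\min\{N,\lfloor V_\tau/\delta\rfloor\}$ and resets to $V_{\tau+1}=V_\tau-\delta q_\tau$. For $0\le a\le NT_{\rm sp}\delta$, its total output is

$$\widehat a=\delta\sum_\tau q_\tau=\delta\lfloor a/\delta\rfloor .$$

**One-neuron models.** Our hard instances have an exactly computed part $p(\theta)$ and one activation $a(\theta)$ that stays within the neuron's range. Their ANN and spiking losses are

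$$F_a(\theta)=p(\theta)-a(\theta),\qquad F_s(\theta)=p(\theta)-\widehat a(\theta). \tag{3}$$

Thus $0\le F_s-F_a<\delta$, and all of the error comes from spike coding.

## 3 ZO FINE-TUNING UNDER CONVERSION ERROR: DIMENSION-FREE GUARANTEES

### 3.1 Problem Setup

**Objectives and smoothing.** Let $F_a$ and $F_s$ be the expected losses of the ANN and the spiking model at the same weights. A star denotes an infimum. For $z\sim\mathcal N(0,I_d)$, put

$$D_s=F_s-F_a,\qquad F_{s,\varepsilon}(\theta)=\mathbb E F_s(\theta+\varepsilon z),\qquad \Omega_\varepsilon(\theta)=\mathbb E|D_s(\theta+\varepsilon z)-D_s(\theta)|.$$

The conversion terms in Equation 1 are upper bounds on $\mathbb E\,\Omega_\varepsilon(\theta_K)+\Omega_\varepsilon(\theta_s^\star)$, where $\theta_s^\star$ minimizes $F_s$ (Anonymous, 2026, Lemma 3.2).

**Curvature.** A function $\Phi$ has *curvature* $(L,\Lambda)$, where $0<L\le\Lambda$, if $\nabla\Phi$ is $L$-Lipschitz and the nuclear norm satisfies $\|\nabla^2\Phi\|_*\le\Lambda$ almost everywhere. The curved directions may change from point to point. Every $L$-smooth function has curvature $(L,Ld)$, so introducing $\Lambda$ excludes no smooth objective.

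We call $\Phi$ *$\mu$-PL* if $\Phi^\star>-\infty$ and $\|\nabla\Phi\|^2\ge2\mu(\Phi-\Phi^\star)$ everywhere. When $F_a$ has curvature $(L,\Lambda)$, we write

$$r=\Lambda/L,\qquad \kappa=L/\mu,\qquad b=\varepsilon\sqrt{2L\Lambda}+\delta/\varepsilon .$$

The constant $\delta>0$ bounds the conversion error in the loss, and $\sigma$ bounds the mini-batch gradient noise of the ANN.

### 3.2 Theoretical Analysis

Appendix B.1 lists the assumptions, and the rest of Appendix B proves the results of this section. We begin with the reason for avoiding a uniform bound on the estimator's variance.

**Proposition 3.1 (Restrictiveness of bounded variance).** *Let $d\ge2$. Assumptions B.1, B.5 and B.6 imply, almost surely for every $t\ge0$,*

$$F_{s,\varepsilon}(\theta_t)-F_{s,\varepsilon}^\star\le\frac{n\sigma_\varepsilon^2}{2\mu(d-1)}.$$

*Assumption B.6 fails for $\mathcal L_s(\theta;B)=\|\theta\|^2/2$ whenever $\theta_0\ne0$.*

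The next lemma supplies a replacement from properties of the model.

**Lemma 3.1 (Bias and one-step change).** *Under Assumptions B.1–B.3, $\|\nabla F_{s,\varepsilon}-\nabla F_a\|\le b$ everywhere. Let $\Phi$ have curvature $(L',\Lambda')$, and put $h_t=\nabla F_{s,\varepsilon}(\theta_t)$. Then*

$$\mathbb E[\Phi(\theta_{t+1})\mid\theta_t]\le\Phi(\theta_t)-\eta\langle\nabla\Phi(\theta_t),h_t\rangle+\frac{\eta^2}{2}\big(\beta\|h_t\|^2+V\big), \tag{4}$$

*where $\beta=1000(L'+\Lambda'/n)$ and $V=\beta(\sigma+6b)^2$.*

**Theorem 3.1 (Convergence for the original spiking objective).** *Suppose Assumptions B.1 and B.2 hold. Let $K\ge0$ and $0<\eta\le1/\beta$, with $\beta$ specified below.*

*(i) **PL inequality for the ANN.** Under Assumptions B.3 and B.4, take $\beta=1000(L+\Lambda/n)$ and $V=\beta(\sigma+6b)^2$. Then*

$$\mathbb E[F_s(\theta_K)-F_s^\star]\le(1-\eta\mu)^K\big(F_a(\theta_0)-F_a^\star\big)+\frac{\eta V}{2\mu}+\frac{b^2}{2\mu}+2\delta. \tag{5}$$

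*The same bound without $2\delta$ holds for $\mathbb E[F_a(\theta_K)-F_a^\star]$.*

*(ii) **PL inequality for the smoothed objective.** Suppose Assumption B.5 holds, together with B.3 or B.6. Under B.3, take $\beta=1000L_\varepsilon(1+d/n)$ and $V=\beta(\sigma+6b)^2$. Under B.6, take $\beta=L_\varepsilon$ and $V=L_\varepsilon\sigma_\varepsilon^2$. Then*

$$\begin{aligned}\mathbb E[F_s(\theta_K)-F_s^\star]\le{}&(1-\eta\mu)^K\big(F_{s,\varepsilon}(\theta_0)-F_{s,\varepsilon}^\star\big)+\frac{\eta V}{2\mu}\\&+L\varepsilon^2r+\mathbb E\,\Omega_\varepsilon(\theta_K)+\Omega_\varepsilon(\theta_s^\star).\end{aligned} \tag{6}$$

Part (ii) with Assumption B.6 and $r=d$ implies Equation 1. Part (i) needs no PL inequality for $F_{s,\varepsilon}$, and $d$ appears in neither its step size nor its bound. Balancing the two terms of $b$ makes the floor explicit.

**Corollary 3.1 (Dimension-free floor).** *In Theorem 3.1(i), let $F_a(\theta_0)-F_a^\star\le\Delta_0$ and choose*

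$$\varepsilon^2=\frac{\delta}{\sqrt{2L\Lambda}},\qquad \frac1\eta=\beta\Big(216+\frac{\sigma^2}{L\sqrt r\,\delta}\Big).$$

*For every $K\ge(\eta\mu)^{-1}\log(2+\Delta_0/\delta)$,*

$$\mathbb E[F_a(\theta_K)-F_a^\star]\le5\kappa\sqrt r\,\delta,\qquad \mathbb E[F_s(\theta_K)-F_s^\star]\le5\kappa\sqrt r\,\delta+2\delta. \tag{7}$$

For $n=1$ and $\sigma=0$, this takes $O(\kappa r\log(2+\Delta_0/\delta))$ loss evaluations.

## 4 THE MINIMAX ERROR FLOOR AND TRANSFER ACROSS NEURON RESOLUTIONS

### 4.1 Limits of Forward-Only Learning

A *$Q$-query method* is a measurable randomized algorithm that adaptively evaluates $F_s$ at no more than $Q$ points of $\mathbb R^d$ and returns any $\widehat\theta\in\mathbb R^d$. It knows the problem constants and receives values without mini-batch noise.

Let $\mathcal P$ be the class of pairs $(F_a,F_s)$ such that:

- $F_a$ has curvature $(L,\Lambda)$, is $\mu$-PL, and satisfies $F_a(0)-F_a^\star\le\Delta_0$;
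- $F_s$ is Borel and $\sup|F_s-F_a|\le\delta$.

The minimax error is

$$\mathcal R_Q=\inf_{Q\text{-query methods}}\ \sup_{\mathcal P}\ \mathbb E[F_s(\widehat\theta)-F_s^\star].$$

**Theorem 4.1 (Minimax error floor).** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge10^4$, $\Delta_0\ge\kappa\sqrt r\,\delta$, $Q\ge2$ and $d\ge\max\{r,32\log(4Q+4)\}$. Put*

$$\mathcal E_Q=\delta+\frac{\kappa r\,\delta}{\sqrt{\log Q\,(r+\log Q)}}.$$

*(i) $\mathcal R_Q\ge c\,\mathcal E_Q$, even if $\mathcal P$ is restricted to one-neuron models.*

*(ii) If $Q\ge(\Delta_0/\delta)^8$, then $\mathcal R_Q\le C\,\mathcal E_Q$.*

Within the range of the theorem, there are three regimes.

| Evaluation budget | Order of the minimax error |
|---|---|
| $\log Q\le r$ | $\kappa\delta\sqrt{r/\log Q}$ |
| $r\le\log Q\le\kappa r$ | $\kappa\delta\,r/\log Q$ |
| $\log Q\ge\kappa r$ | $\delta$ |

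In the first regime, the floor of ZO-SGD in Equation 7 is optimal up to a factor $O(\sqrt{\log Q})$. The selection method in Appendix C.4 removes this factor.

The theorem also measures the strength of the hypothesis behind Equation 1. Assuming the PL inequality for $F_{s,\varepsilon}$ at $\varepsilon^2=\delta/\Lambda$ gives a floor of $O(\delta)$ in Equation 6. When only the ANN satisfies it, an $O(\delta)$ guarantee requires $\exp(\Omega(\kappa r))$ evaluations in sufficiently high dimension. Under the former hypothesis, the smoothing term of Equation 6 is itself unavoidable.

**Proposition 4.1 (Sharpness of the smoothing term).** *Let $\varepsilon>0$, $d\ge\lfloor r\rfloor\ge32\log(4Q+4)$ and $128\le\kappa\le2^{\lfloor r\rfloor}$. Every $Q$-query method has expected error at least $L\varepsilon^2r/2048$ on some instance with $F_s=F_a$ that satisfies Assumptions B.2 and B.5.*

### 4.2 Learning at High Resolution and Deploying at Limited Resolution

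Consider two conversions $F_s^{\rm H}$ and $F_s^{\rm L}$ of the same ANN, with uniform errors at most $\delta_{\rm H}\le\delta_{\rm L}$. The goal is to minimize $F_s^{\rm L}$.

**Corollary 4.1 (Resolution required for learning).**

*(i) Under the assumptions of Corollary 3.1 for $F_s^{\rm H}$, the weights learned at high resolution satisfy*

$$\mathbb E[F_s^{\rm L}(\theta_K)-\inf F_s^{\rm L}]\le5\kappa\sqrt r\,\delta_{\rm H}+2\delta_{\rm L}.$$

*(ii) Let $\kappa\ge10^4$, $Q\ge2$ and $d\ge r\ge32\log(4Q+4)$, and let $\delta_{\rm L}/\delta_{\rm H}$ be an integer. For every method that makes $Q$ evaluations, each at either resolution, some one-neuron model satisfying Assumptions B.2 and B.4 has*

$$\mathbb E[F_s^{\rm L}(\widehat\theta)-\inf F_s^{\rm L}]\ge c\,\kappa\sqrt{r/\log Q}\;\delta_{\rm H}-\delta_{\rm L}/2,$$

*where $c>0$ is absolute.*

To reach error $O(\delta_{\rm L})$, a resolution ratio $\delta_{\rm L}/\delta_{\rm H}\ge\kappa\sqrt r$ is therefore sufficient. A ratio of order $\kappa\sqrt{r/\log Q}$ is necessary. This gives a worst-case justification for the high-resolution learning stage proposed by Anonymous (2026). Appendix C proves the results of this section.

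## 5 CONCLUSION

We strengthened the convergence guarantee for ZO-SGD on converted spiking models and determined the minimax cost of conversion error under a PL inequality for the ANN. The cost is linear in the condition number, depends on the effective rank, and falls only logarithmically with the evaluation budget.

The results have limits. The dimension-free guarantee uses a conversion bound that is uniform in the weights. The hard instances are constructed functions rather than trained transformers. The lower bounds do not cover methods that inspect activations or use backpropagation. We have not optimized the numerical constants or the budget threshold, and we do not claim that the mini-batch noise term is optimal.

## REFERENCES

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous. Enabling downstream adaptation of spiking LLMs: From zeroth-order learning to cross-resolution transfer. Submission to ICLR 2027, 2026.

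K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

H.-G. Beyer. Mutate large, but inherit small! On the analysis of rescaled mutations in $(\tilde1,\tilde\lambda)$-ES with noisy fitness data. In *PPSN V*, 1998.

A. V. Gasnikov, A. V. Lobanov, and F. S. Stonyakin. Highly smooth zeroth-order methods for solving optimization problems under the PL condition. *Computational Mathematics and Mathematical Physics*, 64(4), 2024.

C. Jin, L. T. Liu, R. Ge, and M. I. Jordan. On the local minima of the empirical risk. In *NeurIPS*, 2018.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

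S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. In *NeurIPS*, 2023.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2), 2017.

D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, and A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371, revised version, 2026.

Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

*Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions.* arXiv:2612.06907, 2026.

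A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. In *NeurIPS*, 2016.

Y. Shu and Z. Zhu. Compander-aligned query geometry for quantized zeroth-order optimization. arXiv:2605.10673, 2026.

Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *NeurIPS*, 2015.

X. Xing et al. SpikeLLM: Scaling up spiking neural network to large language models via saliency-based spiking. In *ICLR*, 2025.

P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. In *COLT*, 2023.

# APPENDIX

## A RELATED WORKS

**Zeroth-Order Optimization with Low Effective Rank.** Malladi et al. (2023) and Yue et al. (2023) replace the dimension by spectral quantities of the Hessian. The preprint arXiv:2612.06907 analyzes the Gaussian two-point method under the pointwise nuclear-norm condition used here, and it also uses a sixth-moment noise condition. Peng et al. (2026) prove matching randomized query bounds for finding stationary points from exact values. Dimension-free rates with exact values are therefore known. Our subject is the floor caused by a persistent error. For quantized weights, Shu & Zhu (2026) obtain stationarity bounds with dimension-dependent rounding terms.

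**Optimization with Bounded Evaluation Errors.** Singer & Vondrák (2015) and Risteski & Li (2016) prove lower bounds for convex objectives by hiding a random direction. Jin et al. (2018) use this approach for second-order stationarity. They also show that a bounded error contributes only $O(\delta/\varepsilon)$ to a Gaussian-smoothed gradient. Together with standard smoothing estimates and biased SGD analysis (Ajalloeian & Stich, 2020), that fact already yields the order of our ZO-SGD floor in the special case $r=d$.

Gasnikov et al. (2024) give upper bounds under the PL inequality, with floors polynomial in $d$. Pasechnyuk-Vilensky et al. (2026) treat convex classes on balls, and their Theorem III.4 gives the lower bound quoted in Section 1. Loginov et al. (2026) treat highly smooth convex classes. The two-sided noise bounds in both papers leave a factor of order $\sqrt{\log Q}$.

Our lower bound uses the established hiding argument with a new nonconvex PL construction, which produces the linear dependence on $\kappa$ and can be realized by one neuron. Our matching method is an evolution strategy with rescaled mutations, an idea due to Rechenberg and analyzed by Beyer (1998). The contribution there is its worst-case analysis in both budget regimes.

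## B PROOFS FOR THE CONVERGENCE GUARANTEES

### B.1 Assumptions

Assumptions B.1, B.5 and B.6 correspond to those with the same numbers in Anonymous (2026).

**Assumption B.1 (Sampling).** *The batch and directions at each step are mutually independent and independent of the past, and $\mathbb E_B\mathcal L_s(\theta;B)=F_s(\theta)$. Gaussian integrals of the losses are finite and may be differentiated under the integral.*

This gives the standard identities $\nabla F_{s,\varepsilon}(\theta)=\varepsilon^{-1}\mathbb E[F_s(\theta+\varepsilon z)z]$ and $\mathbb E[G_t\mid\theta_t]=\nabla F_{s,\varepsilon}(\theta_t)$ (Nesterov & Spokoiny, 2017).

**Assumption B.2 (ANN curvature).** *$F_a$ has curvature $(L,\Lambda)$.*

**Assumption B.3 (Conversion error and ANN gradient noise).** *The ANN batch loss $\mathcal L_a(\cdot;B)$ is continuously differentiable and has mean $F_a$. For all $\theta$,*

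$$\mathbb E_B|\mathcal L_s(\theta;B)-\mathcal L_a(\theta;B)|^6\le\delta^6,\qquad \mathbb E_B\|\nabla\mathcal L_a(\theta;B)-\nabla F_a(\theta)\|^6\le\sigma^6.$$

In particular, $|D_s|\le\delta$. The first inequality holds if the task loss is $\rho$-Lipschitz and conversion moves the final representation by at most $\delta/\rho$.

**Assumption B.4 (PL inequality for the ANN).** *$F_a$ is $\mu$-PL, with $0<\mu\le L$.*

**Assumption B.5 (PL inequality for the smoothed objective).** *$F_{s,\varepsilon}$ is $L_\varepsilon$-smooth and $\mu$-PL, with $0<\mu\le L_\varepsilon$. The objective $F_s$ attains its minimum at $\theta_s^\star$.*

**Assumption B.6 (Bounded variance).** *$\mathbb E[\|G_t-\mathbb E[G_t\mid\theta_t]\|^2\mid\theta_t]\le\sigma_\varepsilon^2$ for every $t$.*

The inequalities $\mu\le L$ and $\mu\le L_\varepsilon$ are automatic for nonconstant objectives.

### B.2 Gaussian Perturbations under Bounded Curvature

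For a random scalar or vector $X$, write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. We use four standard facts about $z\sim\mathcal N(0,I_d)$.

- **(G1) Poincaré inequality.** For locally Lipschitz $f$, $\operatorname{Var}f\le\|\nabla f\|_2^2$.
- **(G2) Maurey–Pisier inequality** (Pisier, 1986). For locally Lipschitz $f$ and $p\ge2$, $\|f-\mathbb Ef\|_p\le2\sqrt p\,\|\nabla f\|_p$.
- **(G3) Divergence bound** (Nualart, 2006, Proposition 1.3.1). For a $C^1$ field $U$ with bounded Jacobian, $\mathbb E(\langle U,z\rangle-\operatorname{div}U)^2\le\mathbb E\|U\|^2+\mathbb E\|\nabla U\|_F^2$.
- **(G4) Bessel's inequality.** For square-integrable $f$, $\|\mathbb E[f(z)z]\|\le\|f\|_2$.

**Lemma B.1 (Gaussian remainders).** *Let $\Phi$ have curvature $(L,\Lambda)$ and fix $x$. For $t\in\mathbb R$, define*

$$U_t(z)=\nabla\Phi(x+tz)-\nabla\Phi(x),\qquad R_t(z)=\Phi(x+tz)-\Phi(x)-t\langle\nabla\Phi(x),z\rangle .$$

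*(i) We have $|\mathbb ER_t|\le\Lambda t^2/2$, $\ \|\mathbb EU_t\|\le|t|\sqrt{2L\Lambda}$, and $\|U_t\|_2\le|t|\sqrt{3L\Lambda}$.*

*(ii) For $p\ge2$,*

$$\|U_t\|_p\le2|t|\big(\sqrt{L\Lambda}+L\sqrt p\big),\qquad \|R_t-\mathbb ER_t\|_p\le4t^2\big(\sqrt{pL\Lambda}+pL\big).$$

*(iii) For every real random variable $\zeta$, which may depend on $z$, $\ \mathbb E|R_\zeta(z)|\le9\Lambda\|\zeta\|_6^2$.*

*Proof.* Gaussian mollification preserves the curvature bounds and approximates $\Phi$ and $\nabla\Phi$ uniformly. We may therefore assume that $\Phi$ is smooth.

(i) Gaussian integration by parts gives $\frac{d}{dt}\mathbb ER_t=t\,\mathbb E\operatorname{tr}\nabla^2\Phi(x+tz)$. Integrating proves the first bound.

The second follows by Landau's interpolation argument. The function $\varphi(x)=\mathbb E\Phi(x+tz)-\Phi(x)$ is $2L$-smooth, is bounded by $\Lambda t^2/2$ in absolute value, and has gradient $\mathbb EU_t$. For $y=\nabla\varphi(x)/(2L)$,

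$$\Lambda t^2\ge\varphi(x+y)-\varphi(x-y)\ge2\langle\nabla\varphi(x),y\rangle-2L\|y\|^2=\frac{\|\nabla\varphi(x)\|^2}{2L}.$$

Finally, $\|\nabla^2\Phi\|_F^2\le L\Lambda$. Applying (G1) to each coordinate gives $\mathbb E\|U_t-\mathbb EU_t\|^2\le t^2L\Lambda$, which proves the third bound.

(ii) The map $z\mapsto\|U_t(z)\|$ is $L|t|$-Lipschitz, so (G2) and (i) give the first bound. Since $\nabla_zR_t=tU_t$, another application of (G2) gives the second.

(iii) We have $\partial_tR_t=\langle U_t,z\rangle$ and $|\operatorname{div}U_t|\le|t|\Lambda$. By (G3) and (i),

$$\|\partial_tR_t\|_2\le|t|\Lambda+2|t|\sqrt{L\Lambda}\le3\Lambda|t|.$$

Write $R_\zeta=\int_0^\zeta\partial_tR_t\,dt$ and treat the two signs of $\zeta$ separately. Cauchy–Schwarz and Markov's inequality yield

$$\mathbb E|R_\zeta|\le6\Lambda\int_0^\infty t\,\mathbb P(|\zeta|>t)^{1/2}dt\le6\Lambda\int_0^\infty t\min\Big\{1,\frac{\|\zeta\|_6^3}{t^3}\Big\}dt=9\Lambda\|\zeta\|_6^2.\qquad\square$$

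### B.3 The ZO-SGD Estimator

Fix $\theta=\theta_t$ and write $g=\nabla F_a(\theta)$ and $h=\nabla F_{s,\varepsilon}(\theta)$. Define

$$c_s(z,B)=\frac{\mathcal L_s(\theta+\varepsilon z;B)-\mathcal L_s(\theta-\varepsilon z;B)}{2\varepsilon},\qquad m_B=\mathbb E_z[c_sz].$$

Then $\mathbb E_Bm_B=h$.

*Proof of Proposition 3.1.* Let $e$ be a unit vector parallel to $m_B$. Cauchy–Schwarz gives

$$\|m_B\|^2\le\mathbb E_z[c_s^2\|z\|^2]\ \mathbb E\frac{\langle e,z\rangle^2}{\|z\|^2}=\frac1d\,\mathbb E_z[c_s^2\|z\|^2].$$

Conditionally on $B$, the variance of $G_t$ is thus at least $(d-1)\|m_B\|^2/n$. The law of total variance and Jensen's inequality imply $\sigma_\varepsilon^2\ge(d-1)\|h\|^2/n$. The PL inequality proves the first claim.

For the quadratic, $F_{s,\varepsilon}(\theta)-F^\star_{s,\varepsilon}=\|\theta\|^2/2$ and

$$\langle\theta_1,\theta_0\rangle=\|\theta_0\|^2-\frac\eta n\sum_j\langle\theta_0,z_{0,j}\rangle^2.$$

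Hence $\theta_1$ is not essentially bounded, so the first claim cannot hold with any finite $\sigma_\varepsilon$. □

*Proof of Lemma 3.1.* Use $U_\varepsilon$ from Lemma B.1, applied to $F_a$ at $\theta$. Then

$$h-g=\mathbb EU_\varepsilon+\varepsilon^{-1}\mathbb E[D_s(\theta+\varepsilon z)z].$$

Lemma B.1(i) and (G4) give $\|h-g\|\le b$.

We next bound the sixth moment of $c_s$ jointly over $(z,B)$. Let $c_a$ be the corresponding difference quotient of $\mathcal L_a$. Assumption B.3 gives $\|c_s-c_a\|_6\le\delta/\varepsilon$. The function $c_a$ is odd in $z$, and its $z$-gradient is the average of $\nabla\mathcal L_a(\theta\pm\varepsilon z;B)$. Apply (G2) conditionally on $B$ and integrate the sixth powers. This yields

$$\|c_a\|_6\le5\|\nabla\mathcal L_a(\theta+\varepsilon z;B)\|_6\le5\big(\|g\|+\sigma+\|U_\varepsilon\|_6\big).$$

Lemma B.1(ii) gives $\|U_\varepsilon\|_6\le5\varepsilon\sqrt{2L\Lambda}$. Since $\|g\|\le\|h\|+b$, we obtain $\|c_s\|_6\le5(\|h\|+\sigma+6b)$. Therefore

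$$\|c_s\|_6^2\le50\big(\|h\|^2+(\sigma+6b)^2\big). \tag{8}$$

Now condition on $B$ and put $q_B=(\mathbb E_zc_s^6)^{1/6}$. By (G4), $\|m_B\|\le q_B$. For every fixed $x$, Lemma B.1(iii) and the smoothness of $\Phi$ imply

$$\begin{aligned}\mathbb E_z\Phi\Big(x-\frac\eta nc_sz\Big)&\le\Phi(x)-\frac\eta n\langle\nabla\Phi(x),m_B\rangle+\frac{9\Lambda'\eta^2q_B^2}{n^2}\\&\le\Phi\Big(x-\frac\eta nm_B\Big)+\frac{10\Lambda'\eta^2q_B^2}{n^2}.\end{aligned}$$

The $n$ summands of $G_t$ are independent given $B$. We may thus replace them by their means one at a time, as in Lindeberg's method. It follows that

$$\begin{aligned}\mathbb E[\Phi(\theta-\eta G_t)\mid B]&\le\Phi(\theta-\eta m_B)+\frac{10\Lambda'\eta^2q_B^2}{n}\\&\le\Phi(\theta)-\eta\langle\nabla\Phi(\theta),m_B\rangle+\frac{\eta^2}2\Big(L'+\frac{20\Lambda'}n\Big)q_B^2.\end{aligned}$$

Average over $B$, use $\mathbb E_Bq_B^2\le\|c_s\|_6^2$, and insert Equation 8. This proves Equation 4. □

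### B.4 Proof of the Convergence Theorem

*Proof of Theorem 3.1.* Take $\Phi=F_a$ in part (i) and $\Phi=F_{s,\varepsilon}$ in part (ii). The latter has curvature $(L_\varepsilon,dL_\varepsilon)$. Under Assumption B.3, Lemma 3.1 gives Equation 4 with the stated $\beta$ and $V$. Under Assumption B.6, Equation 4 follows from smoothness and $\mathbb E[\|G_t\|^2\mid\theta_t]\le\|h_t\|^2+\sigma_\varepsilon^2$.

We continue with the usual PL argument (Karimi et al., 2016; Ajalloeian & Stich, 2020). Since $\eta\beta\le1$, completing the square gives

$$\mathbb E[\Phi(\theta_{t+1})\mid\theta_t]\le\Phi(\theta_t)-\frac\eta2\|\nabla\Phi(\theta_t)\|^2+\frac\eta2\|\nabla\Phi(\theta_t)-h_t\|^2+\frac{\eta^2V}2 .$$

Let $b_\Phi=b$ in part (i) and $b_\Phi=0$ in part (ii). Apply the PL inequality and sum the geometric series, noting that $0<\eta\mu\le1$. We get

$$\mathbb E[\Phi(\theta_K)-\Phi^\star]\le(1-\eta\mu)^K\big(\Phi(\theta_0)-\Phi^\star\big)+\frac{b_\Phi^2+\eta V}{2\mu}.$$

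Part (i) follows because $F_s-F_s^\star\le F_a-F_a^\star+2\delta$.

For part (ii), Lemma B.1(i) gives $|F_{s,\varepsilon}(\theta)-F_s(\theta)|\le\Lambda\varepsilon^2/2+\Omega_\varepsilon(\theta)$. Use this at $\theta_K$ and $\theta_s^\star$, together with $F_{s,\varepsilon}(\theta_s^\star)\ge F_{s,\varepsilon}^\star$ and $\Lambda=Lr$. □

*Proof of Corollary 3.1.* Put $E=\kappa\sqrt r\,\delta$. The choice of $\varepsilon$ gives $b^2/\mu=4\sqrt2E\le6E$, so the bias term is at most $3E$. The choice of $\eta$ gives

$$\frac{\eta V}{2\mu}\le\eta\beta\,\frac{\sigma^2+36b^2}{\mu}\le\eta\beta\Big(\frac{\sigma^2}\mu+216E\Big)=E.$$

The geometric term is at most $\delta\le E$. □

## C PROOFS FOR THE MINIMAX ANALYSIS

### C.1 Hiding a Direction

In Appendices C.1–C.3, let $\ell=\log(4Q+4)$ and let $k$ be an integer with $32\ell\le k\le d$. Write $x$ for the first $k$ coordinates of $\theta$. For a unit vector $v\in\mathbb R^k$, define

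$$\gamma=\sqrt{2\ell/k}\le\tfrac14,\qquad Z_v=\{\theta:|\langle v,x\rangle|\le\gamma\|x\|\}.$$

The following argument is standard; compare Pasechnyuk-Vilensky et al. (2026, Lemma II.4).

**Lemma C.1 (Hiding).** *Consider instances indexed by $v$. Suppose that the answers on $Z_v$ agree with one Borel function independent of $v$, and that every point of $Z_v$ has error at least $e$. Then every $Q$-query method has expected error at least $e/2$ on some instance.*

*Proof.* Run the method on the common function, and draw $v$ uniformly and independently. The spherical cap bound $\mathbb P(|v_1|>\gamma)\le2e^{-k\gamma^2/2}$ (Ball, 1997, Lemma 2.2) shows that a fixed point lies outside $Z_v$ with probability at most $1/(2Q+2)$.

With probability at least $1/2$, all queries and the output therefore lie in $Z_v$. By averaging, this also holds for some fixed $v$. On that event, induction over the queries shows that the run on instance $v$ is identical. Errors are nonnegative on the complementary event. □

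### C.2 A PL Function with a Hidden Valley

Fix $R\ge14$. Define $S:\mathbb R\to\mathbb R$ by

$$S(0)=0,\qquad S'(u)=4\max\{0,\,1-\operatorname{dist}(u,[-1,2R])\}.$$

Then $S(u)=4u$ on $[-1,2R]$, $S=-6$ on $(-\infty,-2]$, and $-6\le S\le8R+2$. The derivative $S'$ takes values in $[0,4]$ and is $4$-Lipschitz. On $\mathbb R^k$, set

$$\nu(x)=\sqrt{1+\|x\|^2},\qquad u(x)=\langle v,x\rangle-\frac{\nu(x)}2,\qquad f_v(x)=\frac{\|x\|^2}{2R}+\nu(x)-S(u(x)).$$

Decompose $f_v=f_0-\alpha_v$, where

$$f_0=\frac{\|x\|^2}{2R}+\nu-S(-\nu/2),\qquad \alpha_v=S(u)-S(-\nu/2).$$

The function $f_0$ does not depend on $v$, and $|\alpha_v|\le8R+8$. The next lemma shows that $f_v$ has a valley of depth about $R/2$, while differing from $f_0$ by only $O(\gamma)$ at points nearly orthogonal to $v$.

**Lemma C.2 (Hidden valley).** *The function $f_v$ is $13$-smooth and $\frac1{18R}$-PL, with $f_v(0)-f_v^\star\le R$. If $|\langle v,x\rangle|\le\gamma\|x\|$, then*

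$$|\alpha_v(x)|\le32\gamma,\qquad f_v(x)-f_v^\star\ge R/2 .$$

*Proof.* **Smoothness.** We have $\|\nabla\nu\|\le1$ and $\|\nabla^2\nu\|\le1$. Thus $\|\nabla u\|\le3/2$, and $\nabla u$ is $1/2$-Lipschitz. The gradient

$$\nabla f_v=x/R+\nabla\nu-S'(u)\nabla u$$

therefore has Lipschitz constant at most $1/R+1+4\cdot\frac94+4\cdot\frac12\le13$.

**The middle region.** Where $-1\le u\le2R$, the value and gradient of $f_v$ equal those of

$$\varphi(x)=\frac{\|x\|^2}{2R}+3\nu(x)-4\langle v,x\rangle .$$

This function is $1/R$-strongly convex on all of $\mathbb R^k$.

**The outer regions.** Direct differentiation gives

$$\langle\nabla f_v,x\rangle=\frac{\|x\|^2}R+\frac{\|x\|^2}\nu-S'(u)\Big(\langle v,x\rangle-\frac{\|x\|^2}{2\nu}\Big).$$

The last parenthesis equals $u+1/(2\nu)$.

Suppose $u<-1$. The parenthesis is then negative. Also $\|x\|>0.4$, since $\|x\|\le0.4$ would give $u\ge-0.4-\sqrt{1.16}/2>-1$. Hence

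$$\|\nabla f_v\|\ge\|x\|/R+\|x\|/\nu\ge\|x\|/R+1/3.$$

Suppose $u>2R$. Since $u\le\|x\|/2$, we have $\|x\|>4R$. Using $\langle v,x\rangle\le\|x\|$ and $0\le S'\le4$ gives

$$\|\nabla f_v\|\ge\|x\|/R+3\|x\|/\nu-4\ge\|x\|/R-2.$$

In both outer regions, therefore,

$$\|\nabla f_v(x)\|\ge\tfrac13\big(1+\|x\|/R\big). \tag{9}$$

**The minimum.** Since $S$ is bounded, $f_v$ is coercive and attains its minimum. By Equation 9, a minimizer lies in the middle region. It is then a critical point of $\varphi$, so $f_v^\star=\min\varphi$. We have $\varphi(x)\ge\|x\|^2/(2R)-\|x\|$ and $\varphi(Rv)\le-R/2+3/(2R)$. Thus

$$-R/2\le f_v^\star\le-R/2+1. \tag{10}$$

As $f_v(0)=3$, the initial gap is at most $R$.

**The PL inequality.** In the middle region, strong convexity of $\varphi$ gives $\|\nabla f_v\|^2\ge(2/R)(f_v-f_v^\star)$. In the outer regions, use $\nu\le1+\|x\|$, $S\ge-6$, $R\ge14$ and Equations 9–10 to obtain

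$$f_v-f_v^\star\le\frac R2\Big(1+\frac{\|x\|}R\Big)^2+7\le R\Big(1+\frac{\|x\|}R\Big)^2\le9R\|\nabla f_v\|^2 .$$

**Points nearly orthogonal to $v$.** Let $|\langle v,x\rangle|\le\gamma\|x\|$. Then $u<0$, so $f_v(x)\ge1$ and the gap is at least $R/2$ by Equation 10. If $\|x\|\ge8$, both $u$ and $-\nu/2$ are at most $-2$, so $\alpha_v(x)=0$. If $\|x\|<8$, then $|\alpha_v(x)|\le4|\langle v,x\rangle|\le32\gamma$. □

### C.3 Proofs of the Lower Bounds

*Proof of Theorem 4.1(i).* Choose

$$k=\lceil\max\{r,32\ell\}\rceil\le d,\qquad L'=\frac\Lambda k\le L,\qquad R=\frac{L'}{234\mu},\qquad \Xi=\frac{\kappa r}{\sqrt{k\ell}} .$$

Since $\ell\le4\log Q$ and $k\le2r+33\ell$, it suffices to prove $\mathcal R_Q\ge c\,\delta(1+\Xi)$.

**A floor of order $\delta$.** In Equation 3, take $p=a=\frac\delta2\min\{1,2\|x-v\|\}$. Then $F_a=0$ and $F_s=p$. On the ball $\|x-v\|\le1/2$, we have $\langle v,x\rangle/\|x\|\ge1/3>\gamma$. Hence $F_s=\delta/2$ on $Z_v$, while $F_s^\star=0$. Lemma C.1 gives

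$$\mathcal R_Q\ge\delta/4. \tag{11}$$

If $R<14$, then $\kappa r/k<3276$. Since $\kappa\ge10^4$, this forces $k>3r$, and hence $k=\lceil32\ell\rceil\le33\ell$. It follows that $\Xi\le3276\sqrt{33}$, so Equation 11 is enough. We now assume $R\ge14$.

**The spiking instance.** Put $\lambda=\delta/(65\gamma)$ and $w^2=13\lambda/L'$. Fix an integer $J\ge\lambda(8R+8)/\delta$, and define

$$p(\theta)=\lambda f_0(x/w)+(J+\tfrac12)\delta,\qquad a(\theta)=\lambda\alpha_v(x/w)+(J+\tfrac12)\delta.$$

The activation lies in $[0,(2J+1)\delta]$, so a neuron with $NT_{\rm sp}\ge2J+1$ covers its range.

The ANN loss is $F_a=\lambda f_v(x/w)$. By Lemma C.2, it is $L'$-smooth and PL with constant $\lambda/(18Rw^2)=\mu$. Its Hessian has rank at most $k$, and thus nuclear norm at most $kL'=\Lambda$. Its initial gap is at most

$$\lambda R=c_0\,\delta\,\Xi\le\kappa\sqrt r\,\delta\le\Delta_0,\qquad c_0=\frac1{15210\sqrt2}.$$

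The instance therefore belongs to $\mathcal P$.

**The neuron hides the valley.** On $Z_v$, we have $|\lambda\alpha_v(x/w)|\le32\delta/65<\delta/2$. Thus $a\in(J\delta,(J+1)\delta)$ and $\widehat a=J\delta$. The answer there is $F_s=\lambda f_0(x/w)+\delta/2$, which does not depend on $v$.

Since $0\le F_s-F_a<\delta$, every point of $Z_v$ has spiking error at least $\lambda R/2-\delta$. Lemma C.1 gives $\mathcal R_Q\ge c_0\delta\Xi/4-\delta/2$. Adding three times Equation 11 yields $4\mathcal R_Q\ge\delta(1+c_0\Xi)/4$. □

*Proof of Corollary 4.1.* Part (i) follows from the first bound in Equation 7 and $|F_s^{\rm L}-F_a|\le\delta_{\rm L}$.

For part (ii), use the spiking instance above with $\delta=\delta_{\rm H}$, and give both neurons sufficient range. Here $k=\lceil r\rceil\le2r$, so $R\ge\kappa/468\ge14$. The interval $(J\delta_{\rm H},(J+1)\delta_{\rm H})$ lies in a single cell of each grid. Hence the answers at both resolutions are independent of $v$ on $Z_v$.

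Every point of $Z_v$ has $F_s^{\rm L}$-error at least $c_0\delta_{\rm H}\Xi/2-\delta_{\rm L}$, and $\Xi\ge\kappa\sqrt{r/(8\log Q)}$. The proof of Lemma C.1 applies unchanged when a query returns both values. □

*Proof of Proposition 4.1.* Let $k=\lfloor r\rfloor$ and $\varrho=\varepsilon\sqrt k/4$. Define

$$F_s=F_a=\mu\|x\|^2-Y(x-2\varrho v),\qquad Y(x)=\frac{L\varrho^2}{16}\Big(1-\frac{\|x\|^2}{\varrho^2}\Big)_+^2 .$$

The function $Y$ is continuously differentiable, with $\|\nabla^2Y\|\le L/2$ almost everywhere. Thus $F_a$ is $L$-smooth and has curvature $(L,\Lambda)$.

The unit ball in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Every ball of radius $\varrho$ therefore has $\mathcal N(0,\varepsilon^2I_k)$-measure at most $(e/16)^{k/2}\le2^{-k}$. The Hessian of $F_{s,\varepsilon}$ in $x$ is consequently at least $(2\mu-2^{-k}L/2)I\succeq\mu I$. This verifies Assumption B.5.

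On the ball $\|x-2\varrho v\|\le\varrho$, we have $\langle v,x\rangle/\|x\|\ge1/3$. Hence $F_s=\mu\|x\|^2\ge0$ on $Z_v$. Evaluating at $x=2\varrho v$ gives

$$F_s^\star\le4\mu\varrho^2-\frac{L\varrho^2}{16}\le-\frac{L\varrho^2}{32}\le-\frac{L\varepsilon^2r}{1024}.$$

Lemma C.1 completes the proof. □

### C.4 Proof of the Matching Upper Bound

Put $X=\Delta_0/\delta\ge10^4\sqrt r$, and set

$$n=\lceil\sqrt Q\,\rceil\ge X^4,\qquad m=\log n,\qquad K=\lceil X^2\rceil .$$

The method starts at $\theta_0=0$. At each of $K$ steps, it draws $n$ standard Gaussian directions and selects a direction $z_*$ that minimizes $F_s(\theta_t+\varepsilon z_j)$. It then sets $\theta_{t+1}=\theta_t+\omega z_*$. Finally, it returns the iterate among $\theta_0,\dots,\theta_K$ with the smallest value of $F_s$. This uses $K(n+1)+1\le4X^2\sqrt Q\le Q$ evaluations.

With $W=\sqrt{mL\Lambda}$, the parameters and the target gap $\Gamma$ are as follows.

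| Case | $\varepsilon^2$ | $\omega$ | $\Gamma$ |
|---|---|---|---|
| $m\le r$ | $\delta/W$ | $\sqrt{\delta W}/\Lambda$ | $12500\,\kappa\delta\sqrt{r/m}$ |
| $m>r$ | $\delta/\Lambda$ | $\varepsilon$ | $14\delta+98\,\kappa\delta\,r/m$ |

**Lemma C.3 (Progress above the floor).** *If $\Delta:=F_a(\theta)-F_a^\star\ge\Gamma$, then one step from $\theta$ decreases $F_a$ by at least $\delta/\sqrt r$ with probability at least $1-3/n$.*

*Proof.* **Case $m\le r$.** Let $g=\nabla F_a(\theta)$, and let $R_t$ be the remainder of $F_a$ at $\theta$ from Lemma B.1. Here $mL\le W\le\Lambda$. Lemma B.1(ii) with $p=2m$ gives

$$e\,\|R_t-\mathbb ER_t\|_{2m}\le4e(\sqrt2+2)Wt^2\le38Wt^2.$$

By Markov's inequality and a union bound, with probability at least $1-2/n$,

$$|R_t(z_j)-\mathbb ER_t|\le38Wt^2\qquad\text{for all }j\le n\text{ and }t\in\{\varepsilon,\omega\}. \tag{12}$$

Integrating the normal density over $[s,s+1]$ shows that a standard normal exceeds $s\ge0$ with probability at least $e^{-3s^2/4}/12$. Hence

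$$\min_j\langle g,z_j\rangle\le-\|g\|\sqrt m \tag{13}$$

fails with probability at most $\exp(-n^{1/4}/12)$. This is at most $1/n$, since $n\ge10^{16}$.

Assume Equations 12 and 13. Compare $z_*$ with the direction attaining the minimum in Equation 13. The common mean $\mathbb ER_\varepsilon$ cancels, leaving

$$\langle g,z_*\rangle\le-\|g\|\sqrt m+\frac{76W\varepsilon^2+2\delta}{\varepsilon}=-\|g\|\sqrt m+78\sqrt{\delta W}.$$

The PL inequality gives $m\|g\|^2\ge2m\mu\Gamma=25000\,\delta W\ge158^2\delta W$. Thus $\langle g,z_*\rangle\le-80\sqrt{\delta W}$. Equation 12 and Lemma B.1(i) also give $R_\omega(z_*)\le40\Lambda\omega^2$. Therefore

$$F_a(\theta+\omega z_*)-F_a(\theta)\le-\frac{40\,\delta W}{\Lambda}=-40\,\delta\sqrt{m/r}\le-\delta/\sqrt r .$$

**Case $m>r$.** We first find a nearby point of lower loss, using the argument behind Ekeland's variational principle. Put $s=\sqrt{\mu\Delta}$, and let $y$ minimize the continuous coercive function

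$$\psi(y)=\max\{F_a(y),F_a(\theta)-7\delta\}+s\|y-\theta\|.$$

If $F_a(y)>F_a(\theta)-7\delta$, local minimality gives $\|\nabla F_a(y)\|\le s$. But $\Delta\ge14\delta$, so the PL inequality gives $\|\nabla F_a(y)\|^2>2\mu(\Delta-7\delta)\ge s^2$, a contradiction. Thus $F_a(y)\le F_a(\theta)-7\delta$.

The inequality $\psi(y)\le\psi(\theta)$ now gives $\|y-\theta\|\le7\delta/s$. The vector $u=(y-\theta)/\varepsilon$ therefore satisfies

$$\|u\|^2\le\frac{49\,\delta\Lambda}{\mu\Delta}\le\frac m2 .$$

Let $T=\{z:F_a(y+\varepsilon z)\le F_a(y)+4\delta\}$. By Lemma B.1(i) and (G1), the remainder $R_\varepsilon$ at $y$ has mean at most $\delta/2$ and variance at most $3\delta^2$. Chebyshev's inequality gives $\mathbb P(R_\varepsilon>4\delta)\le1/4$. The linear term is nonpositive with probability at least $1/2$, so $\mathbb P(z\in T)\ge1/4$.

A Gaussian change of measure and Cauchy–Schwarz yield

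$$\frac14\le\mathbb E\big[\mathbf 1\{z-u\in T\}\,e^{\langle u,z\rangle-\|u\|^2/2}\big]\le\mathbb P(z-u\in T)^{1/2}\,e^{\|u\|^2/2}.$$

Each candidate thus satisfies $F_a(\theta+\varepsilon z_j)\le F_a(\theta)-3\delta$ with probability at least $n^{-1/2}/16$. The probability that none does is at most $\exp(-\sqrt n/16)\le1/n$. Selecting by $F_s$ loses at most $2\delta$ in $F_a$, so the step decreases $F_a$ by at least $\delta$. □

*Proof of Theorem 4.1(ii).* Call a step bad if it starts at a gap of at least $\Gamma$ and fails to decrease $F_a$ by $\delta/\sqrt r$. By Lemma C.3, applied conditionally on the past, some step is bad with probability at most $3K/n$.

Since $K\delta/\sqrt r>\Delta_0$, a run without bad steps contains an iterate with gap below $\Gamma$. Every run contains $\theta_0$, whose gap is at most $\Delta_0$. The output rule gives

$$F_s(\widehat\theta)-F_s^\star\le\min_t\big(F_a(\theta_t)-F_a^\star\big)+2\delta.$$

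Using $K\le2X^2$ and $n\ge X^4$, we conclude that

$$\mathbb E[F_s(\widehat\theta)-F_s^\star]\le\Gamma+2\delta+\frac{3K}{n}\Delta_0\le\Gamma+3\delta .$$

Finally, $\frac12\log Q\le m\le\log Q$. In both cases, $\Gamma+3\delta$ is therefore at most an absolute constant times $\mathcal E_Q$. □
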